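# Exact learning curves for structured hashed projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured hashed layer multiplies its input by a matrix generated from a small pool of Gaussian variables and keeps the signs. We determine how this structure affects learning when the dimension, the hash size and the sample size are proportional. The data and labels are deterministic and subject only to norm bounds. For every $\Psi$-regular matrix with bounded $\Psi$, ridge regression treats the nonlinear part of the hashes as independent Gaussian noise, even when the whole layer is built from $O(n)$ random numbers. For square circulant matrices, and for all these matrices after two more Hadamard stages, we obtain asymptotically exact formulas for the training loss and the test error. They involve the matrix only through its singular values. As a consequence, the fully random layer is not always the best one: a circulant layer of the same width can be strictly better.

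## 1 Introduction

Binary embeddings $x\mapsto\operatorname{sign}(Wx)$ become fast and compact when the $k\times n$ matrix $W$ reuses a small budget of randomness. Choromanska et al. [1] introduced the $\Psi$-regular family of such matrices and studied how well it preserves angles. They also asked how an untrained layer of this kind affects a learner placed on top of it, and examined this question experimentally. On MNIST, different structures gave different errors at equal hash size. The fully random matrix did best, which they regarded as the theoretically expected outcome.

Bounds on angles cannot resolve such differences. When the number of points is comparable to $k$, errors of order $k^{-1/2}$ in individual angles have an effect of order one on the learner. Exact theories of random features do reach this precision, but they rely on independent rows of $W$ or on independent data points. With a structured layer and a fixed dataset there is neither: about $n^2$ hash bits are functions of $O(n)$ random numbers.

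We give an exact theory in this setting for a ridge regression readout.

- The nonlinear part of the hash matrix can be replaced by independent Gaussian noise (Theorem 4.1).
- The training loss and the test error are given by four scalar equations (Theorem 4.2).
- Structure reweights the linear part of the angular kernel against the rest. On every admissible dataset, the square circulant matrix increases this weight and the dyadic matrix decreases it (Corollary 4.1).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, Section 5 evaluates an example, and Section 6 concludes. The two theorems are proved in the Supplement.

## 2 Related work

Guarantees for structured nonlinear maps have mainly concerned distances and kernel values [2–5]. They do not identify the limiting error of a learner.

For fixed data and independent weights, Louart, Liao and Couillet [6] computed the training error and conjectured the test error. Latourelle-Vigeant and Paquette [7] proved a test error formula and a Gaussian equivalence principle in that setting. We use the same kind of data assumption and remove the independence of the weights.

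For Gaussian or spherical data, exact errors and Gaussian equivalence are developed in [8–11], including for certain dependent weights. Gerace et al. [9] found that orthogonal weights can outperform Gaussian ones on such data. There the independence comes from the data points.

For linear sketches, random signs and Hadamard matrices are known to produce asymptotic freeness [12, 13], and hence exact risk formulas [14, 15]. Our Lemma 8.2 adapts the counting argument of Anderson and Farrell [13]. We combine it with the coherent potential expansion [16] and a standard information-plus-noise calculation [17]. Gaussian interpolation is also standard. The main new step is Lemma 7.4, an approximate Gaussian integration by parts formula for the nonlinear part of the hashes.

## 3 Hashing mechanism

### 3.1 Structured matrices

**Definition 3.1** ([1]). Let $k\le n\le t\le kn$ and $g\sim\mathcal N(0,I_t)$. Take sets $S_{ij}\subseteq[t]$ that, within each row $i$, are disjoint and have a common size $s_i\ge1$. The $k\times n$ matrix
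$$P_{ij}=s_i^{-1/2}\sum_{b\in S_{ij}}g_b$$
is *$\Psi$-regular* if $\sum_j|S_{ij}\cap S_{i'j}|\le\Psi$ for all $i\ne i'$.

The normalization of the rows does not affect the hashes. Row $i$ is $M_i^\top g$, where the $t\times n$ matrix $M_i$ has nonnegative entries and orthonormal columns. Thus
$$\operatorname{tr}M_i^\top M_j\le\Psi\quad(i\ne j),\qquad \mathbb EP^\top P=kI,\qquad\|\mathbb EPP^\top\|\le n+\Psi k.\tag{1}$$

**Remark 3.1.** Fully random (*dense*), Toeplitz and circulant Gaussian matrices are $0$-regular. So is the *dyadic* matrix $P_{ij}=g_{i\oplus j}$, where $\oplus$ is bitwise addition.

### 3.2 Hashing methods

Let $n$ be a power of two and $H$ the normalized Walsh–Hadamard matrix. Let $R,D,D',D''$ be independent diagonal matrices of random signs. The *extended* pipeline of [1] uses $W=PDHR$. The *long* pipeline uses $W=PD'HD''HDHR$, at an extra cost of $O(n\log n)$ per point.

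### 3.3 Learning from the hashes

The columns $x_1,\dots,x_N$ of $X$ are unit vectors, divided into a training set and a test set. Their labels form a vector $y$. Throughout, for a fixed $C$, we assume
$$\|X\|\le C,\quad\|y\|^2\le Cn,\quad k,\,N_{\rm tr}\ge n/C,\quad\Psi\le C,\quad 1/C\le\lambda\le C.\tag{2}$$
In particular $N\le C^2n$. Constants, including $c>0$, may depend on $C$, and $n$ is large.

Let $F=k^{-1/2}\operatorname{sign}(WX)$. For $s\in[0,1]$, let $\Omega$ be diagonal with entries $1$ on training points and $s$ on test points. Define
$$J_s(F)=\frac1n\min_\theta\Big(\|\Omega^{1/2}(y-F^\top\theta)\|^2+\lambda\|\theta\|^2\Big).$$
Then $J_0$ is the regularized training loss. If $\hat\theta$ is its minimizer, the test error is
$$\mathcal E(F)=\frac1n\|y_{\rm te}-F_{\rm te}^\top\hat\theta\|^2=\partial_sJ_s(F)\big|_{s=0}.$$

## 4 Theoretical results

### 4.1 Gaussian equivalence

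Put $\rho=X^\top X$. The angular kernel $\mathbb EF^\top F=\frac2\pi\arcsin\rho$, taken entrywise, is the sum of
$$K_1=\tfrac2\pi\rho,\qquad K_2=\tfrac2\pi(\arcsin\rho-\rho).$$
Both are positive semidefinite with norm at most $\|\rho\|$, because $0\preceq\rho^{\circ q}\preceq\|\rho\|I$ for every entrywise power $q\ge1$. With an independent standard Gaussian $k\times N$ matrix $\Xi$, set
$$\tilde F=k^{-1/2}\Big(\sqrt{2/\pi}\;WX+\Xi K_2^{1/2}\Big).$$

The comparison of $F$ with $\tilde F$ has three steps.

- We smooth the sign function, at a small cost in operator norm.
- Its nonlinear part starts at Hermite degree three, so we integrate by parts three times in $g$.
- Derivatives that pass between different rows are negligible. The remaining ones reproduce Gaussian integration by parts.

**Theorem 4.1.** *Let $P$ be any $\Psi$-regular matrix, in either pipeline, and assume (2). For each $s\in[0,1]$, with probability at least $1-n^{-c}$,*
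$$|J_s(F)-J_s(\tilde F)|+|\mathcal E(F)-\mathcal E(\tilde F)|\le n^{-c}.$$

### 4.2 Exact training loss and test error

Put $K_j^s=\Omega^{1/2}K_j\Omega^{1/2}$ and
$$\eta(w)=\tfrac1n\operatorname{tr}(I+wP^\top P/k)^{-1}.$$
With $T=(I+\alpha K_1^s+\beta K_2^s)^{-1}$, consider the equations
$$u=\lambda+\frac{\operatorname{tr}K_2^sT}{k},\qquad\frac1v=\frac n{\operatorname{tr}K_1^sT}-\alpha,\tag{3}$$
$$\alpha=\frac1v\Big(\frac1{\eta(v/u)}-1\Big),\qquad\beta=\frac1u\Big(1-\frac nk\big(1-\eta(v/u)\big)\Big).\tag{4}$$
We work on the event $0<\|P\|_F^2\le2kn$, whose complement has exponentially small probability.

**Lemma 4.1.** *Equations (3)–(4) have a unique positive solution. It satisfies $\alpha\le2/u$ and $u,v,\beta\in[c,1/c]$. The first two $s$-derivatives of $\log\alpha$ and $\log\beta$ are bounded.*

*Proof.* The function $1/\eta$ is a harmonic mean of affine functions. It is therefore concave, with value $1$ and slope at most $2$ at zero. Also $\beta=k^{-1}\operatorname{tr}(uI+vPP^\top/k)^{-1}$. So both functions in (4) are at most $2/u$, nonincreasing in $u$ and $v$, and homogeneous of degree $-1$. Hence (4) is nonexpansive for the maximum norm in logarithmic coordinates.

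We may restrict to $\alpha,\beta\le2/\lambda$. There $I-T\preceq\gamma I$ for a constant $\gamma<1$. Write $K_1^s=Y^\top Y$ with $Y$ of size $n\times N$, and put $Q=YTY^\top$ and $q=\operatorname{tr}Q/n$. Then $\alpha Q\preceq\gamma I$ and $q\ge c$. This gives the bounds on $u$ and $v$, and Jensen's inequality bounds $\beta$ from below.

Since $\partial_\alpha q=-\operatorname{tr}Q^2/n\le-q^2$, both $u$ and $v$ are nonincreasing in $\alpha$ and $\beta$. For $\mathcal D=\alpha\partial_\alpha+\beta\partial_\beta$ we have $-\mathcal DT=T-T^2\preceq\gamma T$. Therefore
$$-\mathcal Du\le\gamma u,\qquad\mathcal D(1/v)\le\gamma/q-\alpha\le\gamma/v.$$
So (3) followed by (4) is a $\gamma$-contraction in logarithmic coordinates.

The parameter $s$ enters through $\Omega^{1/2}T\Omega^{1/2}=(I+\Omega(\alpha K_1+\beta K_2))^{-1}\Omega$. The contraction thus has bounded first and second derivatives in all its variables, and the implicit function theorem finishes the proof. ∎

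**Theorem 4.2.** *Assume (2), and use either*

*(a) the extended pipeline with a dense, square circulant or square dyadic matrix, or*

*(b) the long pipeline with any $\Psi$-regular matrix.*

*Let $\alpha,\beta$ solve (3)–(4) at $s=0$, and let $\alpha',\beta'$ be their $s$-derivatives there. Put $\mathcal K=\alpha K_1+\beta K_2$ and $r=(I+\mathcal K_{\rm tr,tr})^{-1}y_{\rm tr}$. With $\varepsilon_n=e^{-c\sqrt{\log n}}$, with probability at least $1-\varepsilon_n$,*
$$J_0(F)=\tfrac1n\,y_{\rm tr}^\top r+O(\varepsilon_n),$$
$$\mathcal E(F)=\tfrac1n\|y_{\rm te}-\mathcal K_{\rm te,tr}\,r\|^2-\tfrac1n\,r^\top(\alpha'K_1+\beta'K_2)_{\rm tr,tr}\,r+O(\varepsilon_n).$$

The first term of $\mathcal E(F)$ is the test error of kernel ridge regression with the reweighted kernel $\mathcal K$. The numbers $\alpha',\beta'$ are found by differentiating (3)–(4) and solving a linear system.

### 4.3 Which matrix is best

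**Corollary 4.1.** *Let $k=n$ and assume (2). The following hold with probability $1-o(1)$, and each strict inequality has a margin of at least $c$.*

1. *On every dataset, $\alpha/\beta>1$ for the circulant matrix, $\alpha/\beta=1+o(1)$ for the dense matrix, and $\alpha/\beta<1$ for the dyadic matrix.*
2. *On every dataset with independent uniform $\pm1$ labels,*
$$J_0^{\rm circulant}<J_0^{\rm dense}<J_0^{\rm dyadic}.\tag{5}$$
3. *Suppose also that $\max_{l\ne m}|\rho_{lm}|\to0$. Then (5) holds for linear labels $y=X^\top b$ with $b\sim\mathcal N(0,I)$. It is reversed if $X_{\rm tr}y_{\rm tr}=0$ and $\|y_{\rm tr}\|^2\ge n/C$.*

*Proof.* By (4), $\alpha/\beta=(1-\eta)/(w\eta^2)$, where $w=v/u$ stays in a compact subset of $(0,\infty)$. For the dense matrix, the Marchenko–Pastur equation says that this ratio tends to $1$.

For the circulant matrix, $\eta\to\mathbb EU$, where $U=(1+wE)^{-1}$ and $E$ is standard exponential. Integration by parts gives $1-\mathbb EU=w\,\mathbb EU^2$. The ratio therefore tends to $\mathbb EU^2/(\mathbb EU)^2>1$.

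For the dyadic matrix, $E$ is replaced by a $\chi_1^2$ variable. Then $\eta\to x\,\mathsf M(x)$, where $x=w^{-1/2}$ and $\mathsf M$ is the Gaussian Mills ratio. Birnbaum's inequality $\mathsf M(x)>(\sqrt{x^2+4}-x)/2$ [18] shows that the limiting ratio is below $1$. This proves part 1.

Restrict all matrices to the training set. Equations (3)–(4) imply
$$\lambda\beta+\tfrac1n\operatorname{tr}(I-T)=1.\tag{6}$$
Both partial derivatives of the left side lie in $[c,1/c]$. So along the curve (6), increasing $\alpha/\beta$ increases $\alpha$ and decreases $\beta$. For random labels,
$$J_0=\tfrac1n\operatorname{tr}T+o(1)=N_{\rm tr}/n-1+\lambda\beta+o(1),$$
which proves part 2.

In part 3, bounding row sums gives $K_2=\kappa I+o(1)$ in norm, with $\kappa=1-2/\pi$. For linear labels, $J_0=\frac\pi{2n}\operatorname{tr}K_1T+o(1)$. Along (6), Cauchy–Schwarz gives
$$\frac d{d\alpha}\operatorname{tr}K_1T=-\operatorname{tr}K_1^2T^2+\frac{\kappa(\operatorname{tr}K_1T^2)^2}{n\lambda+\kappa\operatorname{tr}T^2}+o(n)\le-cn.$$
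If instead $X_{\rm tr}y_{\rm tr}=0$, then $J_0=\|y_{\rm tr}\|^2/(n(1+\kappa\beta))+o(1)$. ∎

## 5 Numerical example

The circulant advantage also appears in the test error. Take $k=n$. Let the training set and the test set each be a union of $L$ orthonormal bases, with $\max_{l\ne m}|\rho_{lm}|\to0$. Let $y=X^\top b$ with $\|b\|^2=n$.

For fixed $L$ we may replace $K_2$ by $\kappa I$, at a cost of $o(1)$. Put $h=L/(1+\kappa\beta)+sL/(1+s\kappa\beta)$. The Woodbury identity gives
$$v=\tfrac2\pi h,\qquad u=\kappa h+O(1),\qquad\tfrac1n\,y^\top\Omega^{1/2}T\Omega^{1/2}y=h\,\eta(v/u).$$
Here $\alpha,\beta=O(1/L)$, so the contraction factor at the fixed point stays away from $1$ uniformly in $L$. It follows that $h=L(1+s)+O(1)$ and $v/u=2/(\pi-2)+O(1/L)$, with the same bounds on the $s$-derivatives of the remainders.

The mean squared error per test point is therefore $\eta(2/(\pi-2))+O(1/L)+o(1)$. Its limiting values are:

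| Matrix | Circulant | Dense | Dyadic |
|---|---|---|---|
| Gaussian variables | $n$ | $n^2$ | $n$ |
| Test error | 0.487 | 0.522 | 0.567 |

## 6 Conclusions

Under (2), ridge regression sees the structure of a hashed layer only through its linear part. The budget of randomness does not rank the matrices: two matrices with the same budget can lie on opposite sides of the dense one.

The theorems do not cover data with a dominant direction, such as uncentered MNIST, or a trained multilayer readout. They therefore do not conflict with the experiments in [1]. Both extensions are left open.

---

# Supplementary Material

Write $U\prec V$ if for each fixed $A$ there is a $B$ such that $|U|\le V\log^Bn$ with probability at least $1-n^{-A}$. We use Gaussian concentration, the Gaussian Poincaré inequality, and three further facts. In them, $\epsilon$ is a vector of independent signs or standard Gaussians, and all dimensions are polynomial in $n$.

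- **(T1)** $\|\sum_j\epsilon_jA_j\|\prec\|\sum_jA_jA_j^\top\|^{1/2}+\|\sum_jA_j^\top A_j\|^{1/2}$ [19].
- **(T2)** $\epsilon^\top Q\epsilon-\operatorname{tr}Q\prec\|Q\|_F$ [20].
- **(T3)** If $Y$ is a Lipschitz matrix-valued function, $\Phi$ is convex and $g'$ is an independent copy of $g$, then $\mathbb E\Phi(Y(g)-\mathbb EY)\le\mathbb E\Phi(\frac\pi2\partial_{g'}Y(g))$ [21].

Define
$$G(F)=\begin{pmatrix}\lambda I&F\Omega^{1/2}\\-\Omega^{1/2}F^\top&I\end{pmatrix}^{-1},\qquad\hat y=n^{-1/2}\begin{pmatrix}0\\\Omega^{1/2}y\end{pmatrix}.$$
The matrix being inverted is a positive diagonal matrix plus a skew matrix, so $\|G\|=O(1)$. Since $J_s=\hat y^\top G\hat y$, the function $J_s$ is bounded and $O(1)$-Lipschitz in the operator norm of $F$. Differentiating $J_s=n^{-1}y^\top(I+\Omega F^\top F/\lambda)^{-1}\Omega y$ twice gives
$$\mathcal E(F)=\frac{J_s(F)-J_0(F)}s+O\big(s(1+\|F\|)^8\big).\tag{7}$$

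## 7 Proof of Theorem 4.1

The first stages of the long pipeline only rotate the data, so it suffices to treat the extended pipeline. Replace $x_l$ by $HRx_l$. This preserves $\rho$, and Hoeffding's inequality gives $\|x_l\|_\infty\prec\delta:=n^{-1/2}$. Fix such an $R$.

Indices $i,j$ denote hash bits and $l,m$ denote data points. The entries of $Z=PDX$ are $z_{il}=\langle a_{il},g\rangle$, with unit vectors $a_{il}=M_iDx_l$. Note that $\langle a_{il},a_{im}\rangle=\rho_{lm}$. For each $(i,l)$ define the $k\times N$ matrix
$$\Delta^{il}_{jm}=\langle a_{il},a_{jm}\rangle\,\mathbf 1_{j\ne i}.$$

**Lemma 7.1.** *With probability $1-n^{-c}$ over $D$:*

*(a) the covariance matrix of each row and each column of $Z$ has norm $\prec1$;*

*(b) $|\Delta^{il}_{jm}|\prec\delta$ and $\|\Delta^{il}\|\prec1$ for all indices;*

*(c) $\sum_{i,l}\|(\Delta^{il})^{\circ3}\|^2\le n^{7/8}$.*

*Proof.* Write $D=\operatorname{diag}(d)$.

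(a) Each row has covariance $\rho$. Let $\Pi_b$ be the matrix with rows $M_ie_b$, $i\le k$. For fixed $l$, the matrix with rows $a_{il}$ is $\sum_bd_bx_{lb}\Pi_b$. We have $\sum_b\Pi_b\Pi_b^\top=\mathbb EPP^\top$ and $\sum_b\Pi_b^\top\Pi_b=\sum_iM_iM_i^\top\preceq kI$. Now apply (T1) and (1).

(b) Let $P(a)$ denote $P$ with $g$ replaced by $a$. Then $\Delta^{il}$ is $P(a_{il})DX$ with row $i$ set to zero, and $P(a_{il})=\sum_bd_bx_{lb}P(M_ie_b)$. The vectors $M_ie_b$ are orthonormal. So the two variance matrices in (T1) are dominated by $\|x_l\|_\infty^2\mathbb EPP^\top$ and $\|x_l\|_\infty^2\mathbb EP^\top P$, and $\|\Delta^{il}\|\prec1$.

For $j\ne i$, write
$$\xi_{jm}:=\sqrt n\,\Delta^{il}_{jm}=d^\top Q_{jm}d,\qquad Q_{jm}=\sqrt n\operatorname{diag}(x_l)M_i^\top M_j\operatorname{diag}(x_m).$$
Here $\operatorname{tr}Q_{jm}\prec\delta$ and $\|Q_{jm}\|_F\prec1$, so (T2) gives the entrywise bound.

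(c) Fix $i,l$. Expand a joint cumulant of $q\ge2$ of the variables $\xi_{jm}$ into cumulants of products $d_bd_{b'}$. Such a cumulant vanishes unless the $q$ edges $\{b,b'\}$ form a connected multigraph with even degrees.

Entrywise, $|Q_{jm}|\prec\delta M_i^\top M_j$, and $M_i^\top M_j$ is a contraction with nonnegative entries. For each graph pattern, an Euler tour bounds the sum over labels by the trace of a product of such contractions and their transposes. That trace is at most $n$. The cumulant is thus $\prec n\delta^q$. In particular, covariances are $\prec1$, and cumulants of every other fixed order are $\prec\delta$.

For every matrix $B$,
$$\sum_j\langle Q_{jm},B\rangle^2\prec\|B\|_F^2,\qquad\sum_m\langle Q_{jm},B\rangle^2\prec\|B\|_F^2.$$
The first bound holds because the Frobenius Gram matrix of the $M_j$ is $\mathbb EPP^\top$. The second holds because $\langle Q_{jm},B\rangle=\langle x_m,b\rangle$ for a vector $b$ independent of $m$ with $\|b\|\prec\|B\|_F$. Each covariance with $\xi_{jm}$ has the form $\langle Q_{jm},B\rangle$ with $\|B\|_F\prec1$. Hence
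$$\sum_j|\operatorname{Cov}(\xi_{jm},\xi_{j'm'})|+\sum_m|\operatorname{Cov}(\xi_{jm},\xi_{j'm'})|\prec\sqrt n.$$

Now expand
$$\mathbb E\|\xi^{\circ3}\|^4\le\sum_{j,j',m,m'}\mathbb E\,\xi_{jm}^3\xi_{j'm}^3\xi_{j'm'}^3\xi_{jm'}^3$$
in cumulants. Partitions that are not pairings contribute $\prec n^4\delta$. Since $3$ is odd, each pairing joins two different factors. Summing over an index that occurs in only one of these two factors again gives $\prec n^4\delta$. Therefore $\mathbb E\|(\Delta^{il})^{\circ3}\|^2\prec n^{-5/4}$, and Markov's inequality proves (c). ∎

From now on, fix a $D$ satisfying Lemma 7.1.

**Lemma 7.2.** *If each function $f_{il}$ is $b_{il}$-Lipschitz, then*
$$\big\|[f_{il}(z_{il})-\mathbb Ef_{il}(z_{il})]\big\|\prec\max_i\|b_{i\cdot}\|_2+\max_l\|b_{\cdot l}\|_2.$$

*Proof.* By (T3), applied to powers of the norm, it suffices to bound $B\circ Z'$, where $Z'$ is a copy of $Z$ and $B$ is fixed with $|B_{il}|\le b_{il}$. We have
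$$\mathbb E(B\circ Z')(B\circ Z')^\top=\sum_l\operatorname{diag}(B_{\cdot l})\operatorname{Cov}(Z_{\cdot l})\operatorname{diag}(B_{\cdot l}).\tag{8}$$
By Lemma 7.1(a), its norm is $\prec\max_i\|b_{i\cdot}\|_2^2$. The transposed product is bounded in the same way. Apply (T1). ∎

Let $h(x)=\mathbb E\operatorname{sign}(x+\zeta)$ for $\zeta\sim\mathcal N(0,1)$, and put $\sigma_\tau(z)=h(\sqrt{1-\tau^2}\,z/\tau)$.

**Lemma 7.3.** *Let $n^{-1/4}\le\tau\le1$, and write $Z=\sqrt{1-\tau^2}Z^0+\tau Z'$ with independent copies $Z^0,Z'$. Outside an event of probability $O(1/n)$,*
$$\|\operatorname{sign}(Z)-\sigma_\tau(Z^0)\|\prec\sqrt{\tau n}.$$

*Proof.* Call an entry *active* if $\sqrt{1-\tau^2}|z^0_{il}|\le\tau\log n$. The other entries contribute $\prec1$ in total.

Each row and column contains $\prec\tau n$ active entries. This is trivial for $\tau\ge1/2$. Otherwise, majorize the indicator by a $1/\tau$-Lipschitz function with mean $\prec\tau$. By Lemma 7.1(a), its sum along a row or column has Lipschitz constant $\prec\sqrt n/\tau\le\tau n$ in the underlying Gaussian vector, so Gaussian concentration applies.

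Write $Z'=\sum_{q\ge1}2^{-q/2}Z^q$ with independent copies $Z^q$, and let $Y_q=\mathbb E[\operatorname{sign}Z\mid Z^0,\dots,Z^q]$. Then $Y_0=\sigma_\tau(Z^0)$. Given the earlier copies, each entry of $Y_q$ has the form $h(\text{const}+z^q_{il})$, and $h$ is $1$-Lipschitz. By Lemma 7.2, the active part of $Y_q-Y_{q-1}$ has norm $\prec\sqrt{\tau n}$.

Sum these bounds up to $q=\lceil20\log_2n\rceil$. With probability $1-O(1/n)$ all $|z_{il}|$ exceed $n^{-3}$, and then $\operatorname{sign}Z-Y_q$ is negligible. ∎

Taking $\tau=1$ shows that $\|F\|\prec1$ outside the exceptional event. From now on let $\tau=n^{-c_0}$ for a small absolute constant $c_0$. We use $\lesssim$ for bounds that lose only powers of $\log n$ and absolute powers of $1/\tau$.

Write $\sigma_\tau(z)=c_\tau z+f(z)$ with $c_\tau^2=\frac2\pi(1-\tau^2)$. The function $f$ is odd and has no Hermite component of degree below three. Let $K^\tau_{lm}=\mathbb Ef(z_{il})f(z_{im})$. For $\vartheta\in[0,1]$ and an independent copy $\Xi'$ of $\Xi$, set
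$$F_\vartheta=k^{-1/2}\big(c_\tau Z+\sqrt\vartheta\,f(Z)+\sqrt{1-\vartheta}\;\Xi'(K^\tau)^{1/2}\big),\qquad F'=k^{-1/2}\big(c_\tau Z+\Xi(K^\tau)^{1/2}\big).$$

A *word* is a product of boundedly many factors, each equal to $G(F_\vartheta)$, $G(F')$ or a bounded deterministic matrix. A *word vector* is a word applied to a bounded deterministic vector. Its coordinates are indexed by the hash bits and the data points. Let $\partial_{im}$ differentiate in the entry $(i,m)$ of $F_\vartheta$, with $F'$ fixed.

**Lemma 7.4.** *For word vectors $r,r'$,*
$$\Big|\frac1{\sqrt k}\sum_{i,l}\mathbb Ef(z_{il})r_ir_l'-\frac{\sqrt\vartheta}k\sum_{i,l,m}K^\tau_{lm}\,\mathbb E\,\partial_{im}(r_ir_l')\Big|\lesssim n^{-1/16}.$$

*Proof.* Define
$$\psi(z)=\tfrac12\int_0^1(1-w)^2\,\mathbb Ef'''\big(wz+\sqrt{1-w^2}\,\zeta\big)\,dw.$$
This operation sends the Hermite polynomial $\mathrm{He}_q$ to $\mathrm{He}_{q-3}$, and $|\psi|,|\psi'|\lesssim1$. Let $\partial_a$ be the derivative in $g$ along $a=a_{il}$. Three integrations by parts give
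$$\mathbb Ef(z_{il})r_ir_l'=\mathbb E\,\psi(z_{il})\,\partial_a^3(r_ir_l').\tag{9}$$

*Derivatives of the matrices.* Put $\sigma(z)=c_\tau z+\sqrt\vartheta f(z)$. Separating row $i$ from the other rows,
$$\partial_a^qF_\vartheta=e_i(o^q)^\top+V^q,$$
where
$$o^q_m=k^{-1/2}\sigma^{(q)}(z_{im})\rho_{lm}^q,\qquad V^q=k^{-1/2}\sigma^{(q)}(Z)\circ(\Delta^{il})^{\circ q}.$$
Bound the mean of $V^q$ directly and its centered part by Lemma 7.2. The mean of $V^2$ is zero because $\sigma''$ is odd. Lemma 7.1(b) yields
$$\|\partial_aF_\vartheta\|+\|\partial_aF'\|\lesssim\delta,\qquad\|V^2\|\lesssim\delta^2,\qquad\|V^3\|\lesssim\delta^3+\delta\|(\Delta^{il})^{\circ3}\|.\tag{10}$$
Also $|o^2_m|+|o^3_m|\lesssim\delta\rho_{lm}^2$ and $\partial_a^2F'=0$. All quantities below have deterministic polynomial bounds, so the event on which (10) fails is negligible in expectation.

*Derivatives of word vectors.* For arrays indexed by $(i,l,m)$, put
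$$\|Y\|_*^2=\sum_{i,l,m}\rho_{lm}^2Y_{ilm}^2,$$
and recall that $1\le\sum_m\rho_{lm}^2\le C^2$. Let $\iota$ stand for any one of $i,l,m$, and let $a'$ be $a_{il}$ or $a_{im}$. We claim that
$$\|r_\iota\|_*+\|\partial_{im}r_\iota\|_*\lesssim\sqrt n,\qquad\|\partial_{a'}r_\iota\|_*+\|\partial_{a'}\partial_{im}r_\iota\|_*\lesssim1.\tag{11}$$

The bound on $r_\iota$ follows from $\|r\|=O(1)$.

Next, $\partial r/\partial g_b$ is a bounded sum of terms of the form (word)(derivative of an inverted block matrix)(word vector). By (8) and its transpose, these terms satisfy $\sum_b\|\partial r/\partial g_b\|^2\lesssim1$. By Lemma 7.1(a), each of the families $(a_{il})_l$ and $(a_{il})_i$ obeys $\sum\langle a_{il},w\rangle^2\lesssim\|w\|^2$. Apply this with $w=\nabla_gr_\iota$. Sum over the data index of $a'$ when $\iota=i$, and over $i$ otherwise. This gives $\|\partial_{a'}r_\iota\|_*\lesssim1$.

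Finally, $\partial_{im}r_\iota$ is a bounded sum of terms (entry of a word)$\cdot r''_{\iota'}$, with $r''$ a word vector and $\iota'\in\{i,m\}$. Such an entry is $O(1)$, and by (10) its $a'$-derivative is $\lesssim\delta$. The other two bounds in (11) follow.

Let $\mathrm d$ denote the differential in the pair of matrices $(F_\vartheta,F')$, and let $\dot F$ be the $a$-derivative of this pair. The chain rule gives
$$\partial_a^2r=\sum_mo_m^2\,\partial_{im}r+\mathrm dr[V^2]+\mathrm d^2r[\dot F,\dot F],$$
$$\partial_a^3r-\sum_mo_m^3\,\partial_{im}r=\mathrm dr[V^3]+3\sum_mo_m^2\,\partial_a\partial_{im}r+3\,\mathrm d^2r[V^2,\dot F]+\mathrm d^3r[\dot F,\dot F,\dot F].$$
The differentials are bounded with respect to the operator norm, and a constant array $b$ has $\|b\|_*=O(n|b|)$. Use (10), (11) and Lemma 7.1(c), with Cauchy–Schwarz for the sums over $m$. For $\iota\in\{i,l\}$ we obtain
$$\|\partial_a^2r_\iota\|_*\lesssim1,\qquad\Big\|\partial_a^3r_\iota-\sum_mo^3_m\partial_{im}r_\iota\Big\|_*\lesssim\delta+\delta n^{7/16}\lesssim n^{-1/16}.\tag{12}$$

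*The main term.* Expand (9) by the Leibniz rule and sum over $i,l$. By (11), (12) and Cauchy–Schwarz, the first expression in the lemma equals
$$\frac{\sqrt\vartheta}k\sum_{i,l,m}\rho_{lm}^3\,\mathbb E[\chi\,\Theta],\qquad\chi=\psi(z_{il})f'''(z_{im}),\quad\Theta=\partial_{im}(r_ir_l'),$$
up to an error $\lesssim n^{-1/16}$. To separate the two factors, use the Gaussian covariance identity
$$\operatorname{Cov}(\chi,\Theta)=\int_0^1\mathbb E\big\langle\nabla\chi(wg+\sqrt{1-w^2}g'),\nabla\Theta(g)\big\rangle\,dw.$$
It gives $|\operatorname{Cov}(\chi,\Theta)|\lesssim\mathbb E(|\partial_{a_{il}}\Theta|+|\partial_{a_{im}}\Theta|)$. By (11), these covariances contribute $\lesssim\sqrt n/k$ in total. Lastly, $\rho_{lm}^3\mathbb E\chi=K^\tau_{lm}$, by the integration by parts used in (9). ∎

We now finish the proof of the theorem. Let $\Phi=(J_s(F_\vartheta)-J_s(F'))^2$. Then $\partial_{il}\Phi$ is a bounded sum of products $r_ir'_l$ of word vectors. Indeed, $G^\top$ is $G$ conjugated by $\operatorname{diag}(I,-I)$, and the scalar factor is absorbed by inserting $\hat y\hat y^\top$ into a word.

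In $\frac d{d\vartheta}\mathbb E\Phi$, apply Lemma 7.4 to the term containing $f(Z)$, and exact Gaussian integration by parts to the term containing $\Xi'$. The main terms cancel, leaving $|\frac d{d\vartheta}\mathbb E\Phi|\lesssim n^{-1/16}/\sqrt\vartheta$. At $\vartheta=0$, the Poincaré inequality in $\Xi,\Xi'$ gives $\mathbb E\Phi=O(1/k)$. For small $c_0$ we conclude that
$$\mathbb E\big(J_s(k^{-1/2}\sigma_\tau(Z))-J_s(F')\big)^2\le n^{-1/32}.$$

Apply this with $Z^0$ from Lemma 7.3 in place of $Z$. The first matrix then differs from $F$ by $\prec\sqrt\tau$ in norm. The power series of $\arcsin$ gives
$$\|K_2-K^\tau\|\le\|\rho\|\big(1-\tfrac2\pi\arcsin(1-\tau^2)\big)=O(\tau).$$
Hence $\|K_2^{1/2}-(K^\tau)^{1/2}\|=O(\sqrt\tau)$. Together with $\|Z'\|\prec\sqrt n$, this gives $\|F'-\tilde F\|\prec\sqrt\tau$.

Since $J_s$ is Lipschitz, Markov's inequality proves the assertion for $J_s$. The assertion for $\mathcal E$ follows from (7), with $s$ a sufficiently small negative power of $n$. ∎

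## 8 Proof of Theorem 4.2

Write $W=\bar PDHR$, where $\bar P=P$ in case (a) and $\bar P=PD'HD''H$ in case (b). The matrix $S=\bar P^\top\bar P/k$ has the spectrum of $P^\top P/k$, and $\|S\|\prec1$ by (T1) and (1). For an $n\times n$ matrix $M$, put $\langle M\rangle=\operatorname{tr}M/n$ and $M^\circ=M-\langle M\rangle I$. By (T2), for fixed $M$ of bounded norm,
$$(HRM^\circ RH)_{bb}\prec\delta\quad\text{for all }b.\tag{13}$$

**Lemma 8.1.** *Uniformly for $w\ge0$ in a bounded interval and $q\in\{1,2\}$, all entries of $((I+wS)^{-q})^\circ$ are $\prec\delta$.*

*Proof.* A polynomially fine grid reduces the claim to a fixed $w$.

In the circulant and dyadic cases the diagonal is constant. An off-diagonal entry is the average of a bounded function of the eigenvalues against a nontrivial character. The eigenvalues are independent and identically distributed, apart from conjugate symmetry and two real frequencies in the circulant case. Hoeffding's inequality applies.

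In case (b), (13) with $D'$ in place of $R$ makes the diagonal $\prec\delta$. After conjugation by $HD''$, each entry has conditional mean $\prec\delta$, and (T2) bounds its fluctuation by $\prec\delta$.

A dense $P$ has the same law as $PD'HD''H$, so it is covered by case (b). ∎

**Lemma 8.2.** *Let $\Lambda\ge2$. Let $B_1,\dots,B_q$ and $A_1,\dots,A_{q-1}$ be fixed $n\times n$ matrices of norm at most $\Lambda$. Suppose that all entries of the $B_j$, and the diagonal entries of the $A_j$, are at most $\Lambda\delta$ in absolute value. Then for every unit vector $b$,*
$$\big\|b^\top(DB_1D)A_1(DB_2D)\cdots A_{q-1}(DB_qD)\,b\big\|_{L^2}\le(q\Lambda)^{O(q)}\delta.$$

*Proof.* Deleting the diagonals of the $A_j$ causes an error of the stated size, so assume they vanish. Square the expression and expand it. A term has nonzero expectation only if each value taken by its $4q$ sign indices occurs at least twice.

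Fix one of the at most $(4q)^{4q}$ coincidence patterns, and bound the product of the $B$-entries by $(\Lambda\delta)^{2q}$. What remains is a product of four entries of $b$ and $2q-2$ entries of the $A_j$. Since the diagonals vanish, every summation variable occurs in at least two different factors. Repeated Cauchy–Schwarz bounds the sum by the product of their Euclidean norms, which is at most $(\Lambda\sqrt n)^{2q-2}$. ∎

Fix $s$, and fix an $S$ satisfying Lemma 8.1. Let $\alpha,\beta,u,v$ solve (3)–(4). We drop the superscript on $K_1^s,K_2^s$. Put
$$Y=\sqrt{2/\pi}\,HRX\Omega^{1/2},\qquad A=k^{-1/2}\bar PDY,\qquad\Gamma(b,e)=\begin{pmatrix}(\lambda+e)I&A\\-A^\top&I+bK_2\end{pmatrix}^{-1}.$$
The constant in $\varepsilon_n$ may decrease from line to line.

**Step 1: the Gaussian noise.** Condition on $A$, and let $G=G(\tilde F)$, $\bar b=\mathbb E\operatorname{tr}G_{11}/k$ and $\bar e=\mathbb E\operatorname{tr}(K_2G_{22})/k$. Let $\mathcal N$ be the part of $G^{-1}$ that contains $\Xi$. Gaussian integration by parts gives, in operator norm,
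$$\mathbb E\,\mathcal NG=\mathbb E\Big[\operatorname{diag}\Big(\tfrac{\operatorname{tr}K_2G_{22}}kI,\ \tfrac{\operatorname{tr}G_{11}}kK_2\Big)G\Big]+O(1/k).$$
By the Poincaré inequality, both normalized traces have variance $O(k^{-2})$. Taking expectations in $G^{-1}G=I$ therefore yields
$$\mathbb EG=\Gamma(\bar b,\bar e)+O(1/k).\tag{14}$$
Thus $(\bar b,\bar e)$ is a fixed point, up to $O(1/k)$, of the map
$$\mathcal F(b,e)=\big(\operatorname{tr}\Gamma_{11}/k,\ \operatorname{tr}(K_2\Gamma_{22})/k\big),$$
where
$$\Gamma_{11}=\big((\lambda+e)I+A(I+bK_2)^{-1}A^\top\big)^{-1},\qquad\Gamma_{22}=\big(I+bK_2+A^\top A/(\lambda+e)\big)^{-1}.$$

Let $b,e$ be positive and bounded, and change each by a factor of at most $x\ge1$. Then $\lambda+e$ and $I+bK_2$ change by a factor of at most $x^{\gamma'}$ in the semidefinite order, for a constant $\gamma'<1$. The same follows for $\Gamma_{11}$ and $\Gamma_{22}$. So $\mathcal F$ is a contraction in logarithmic coordinates. Since $\|A\|\prec1$, its values are at least $\log^{-O(1)}n$. Consequently, any two $O(\varepsilon_n)$-approximate fixed points are $O(\varepsilon_n)$-close.

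**Step 2: the linear part.** Let $\Gamma=\Gamma(\beta,u-\lambda)$. We show that for every fixed bounded vector $x$,
$$\|x^\top(\Gamma_{22}-T)x\|_{L^2}=O(\varepsilon_n).\tag{15}$$
Put $E=D(S/u-\alpha I)D$, $Q=YTY^\top$ and $\mathcal T=E-EY\Gamma_{22}Y^\top E$. Then $\|\mathcal T\|\prec1$, and the resolvent identity gives
$$\Gamma_{22}=T-TY^\top\mathcal TYT,\qquad\mathcal T(I+QE)=E.$$
With $B=E(I+\langle Q\rangle E)^{-1}$, the second identity reads $\mathcal T=B-\mathcal TQ^\circ B$. Iterating it,
$$\mathcal T=\sum_{j<\ell}B(-Q^\circ B)^j+\mathcal T(-Q^\circ B)^\ell.\tag{16}$$

Let $U=I-(I+vS/u)^{-1}$ and $p=\alpha v/(1+\alpha v)$. Equations (3)–(4) give
$$\langle U\rangle=\langle\alpha Q\rangle=p,\qquad B=\frac{DU^\circ D}{v(1-p)^2}.$$
Recall that $0\preceq U\preceq I$ and $0\preceq\alpha Q\preceq\gamma I$. Hence $\|B\|=O(1)$, and
$$\langle B^2\rangle\,\langle(Q^\circ)^2\rangle\le\frac{(p-p^2)(\gamma p-p^2)}{p^2(1-p)^2}\le\gamma.\tag{17}$$

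By Lemma 8.1, the matrices $B$ and $(B^2)^\circ$ are conjugates by $D$ of fixed matrices with entries $\prec\delta$. By (13), the matrices $Q^\circ$ and $((Q^\circ)^2)^\circ$ have diagonal entries $\prec\delta$. Condition on such an $R$; the other values of $R$ contribute negligibly to (15).

Take $\ell=\lceil\sqrt{\log n}\,\rceil$ and $z=YTx$. For products of length $O(\ell)$, the bound in Lemma 8.2 is $n^{-1/2+o(1)}$. This controls every term $z^\top B(Q^\circ B)^jz$ arising from (16).

For the remainder, expand $\|(Q^\circ B)^jz\|^2$. Split the middle factor $(Q^\circ)^2$ into its scalar and centered parts. In the scalar term, split the new middle factor $B^2$ in the same way. Lemma 8.2 applies to both centered terms, so (17) gives
$$\mathbb E\|(Q^\circ B)^jz\|^2\le\gamma\,\mathbb E\|(Q^\circ B)^{j-1}z\|^2+n^{-1/2+o(1)}\qquad(j\le\ell).$$
The remainder in (16) therefore contributes at most $\gamma^{\ell/2}\log^{O(1)}n+n^{-1/4+o(1)}$ in $L^2$. This proves (15).

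**Step 3: conclusion.** Averaging (15) over the columns of $K_2^{1/2}$ and using (3) gives
$$\operatorname{tr}(K_2\Gamma_{22})/k=u-\lambda+O(\varepsilon_n)$$
in $L^2$. The diagonal blocks of $\Gamma^{-1}\Gamma=I$ give $u\operatorname{tr}\Gamma_{11}-k=\operatorname{tr}((I+\beta K_2)\Gamma_{22})-N$. Using (15) once more,
$$u\operatorname{tr}\Gamma_{11}/k=1-np/k+O(\varepsilon_n)=u\beta+O(\varepsilon_n).$$
So, with probability $1-O(\varepsilon_n)$, the pair $(\beta,u-\lambda)$ is an approximate fixed point of $\mathcal F$. By Step 1 it lies within $O(\varepsilon_n)$ of $(\bar b,\bar e)$.

Given $A$, the variance of $J_s(\tilde F)$ is $O(1/k)$. Combining this with (14) and (15), with probability $1-O(\varepsilon_n)$,
$$J_s(\tilde F)=J_s^*+O(\varepsilon_n),\qquad J_s^*=\tfrac1n\,y^\top\Omega^{1/2}T\Omega^{1/2}y.$$

By Lemma 4.1, $J_s^*$ has a bounded second derivative. Apply the last estimate at $s=0$ and at $s=\sqrt{\varepsilon_n}$. Then (7) gives $\mathcal E(\tilde F)=\partial_sJ_s^*|_{s=0}+O(\varepsilon_n)$.

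Returning to the unweighted kernels, write $\mathcal K_s=\alpha(s)K_1+\beta(s)K_2$ and $T_s=(I+\Omega\mathcal K_s)^{-1}\Omega$, so that $J_s^*=y^\top T_sy/n$. We have
$$\partial_sT_s=(I+\Omega\mathcal K_s)^{-1}(\partial_s\Omega)(I+\mathcal K_s\Omega)^{-1}-T_s(\partial_s\mathcal K_s)T_s.$$
At $s=0$, the values $J_0^*$ and $\partial_sJ_s^*$ are the two expressions in the theorem. Theorem 4.1 transfers both estimates from $\tilde F$ to $F$. ∎
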